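\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hn}[1]{\|#1\|_{H_\infty}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE\bf $H_\infty$ Near-Minimal Feedback Attacks Approximate\\
Every Finite-Time Maneuver of a Nonlinear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small gain theorem determines how much feedback gain is needed to destabilize an equilibrium: the threshold is $1/\hn{G}$, where $G\neq0$ is the transfer function of the stable linearization. It does not determine what a nonlinear system does next, and the outcome may be a harmless oscillation. In this paper we prove that any larger gain budget suffices to approximate every finite-time trajectory that an unconstrained continuous input can produce from rest. For every such $C^1$ system, a stable, finite order, linear time-invariant attack achieves this along a solution which leaves the equilibrium. Our main result shows that the attack can also be made \emph{self-starting}. If the system is smooth and its second Volterra kernel is nondegenerate, then every sufficiently small perturbation, in any fixed direction outside a subspace of codimension two, triggers the prescribed trajectory. A version up to sign, with a small exceptional set, holds for odd systems with a nondegenerate third kernel. The attacks depend on the model and on the target, and their order is unrestricted.
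\end{abstract}

\section{INTRODUCTION}

An adversary who can read some signals of a stable system and write to others can close a loop that its designer never intended. Vulnerability analysis measures this exposure by the smallest $H_\infty$ norm of a destabilizing feedback \cite{Rai}, which the small gain theorem identifies as $1/\hn{G}$ \cite{Zhou}. Glenn and Reid \cite{GlennReid} studied this measure for nonlinear systems. They showed that an attack of exactly minimal size may leave the equilibrium stable, while a slight increase of its gain makes the equilibrium unstable.

Instability is a local property, whereas an operator is concerned with damage. In the example of \cite{GlennReid}, a gain of $1+\epsilon$ times the minimum yields only a limit cycle of size $O(\sqrt\epsilon)$. One might therefore hope that a small excess of gain can do only a small amount of harm, at least when the nonlinearity is dissipative. We show that this hope is false.

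Our contributions are as follows. Throughout, the linearization is stable, $G\ne0$, and the gain budget is any $\gamma>1/\hn{G}$.
\begin{itemize}
\item For every $C^1$ system, we prove that any finite-time trajectory from rest is approximated by a closed-loop solution leaving the equilibrium (Theorem \ref{thm:reach}). The set of states at risk thus jumps at the threshold from one point to the closure of the whole reachable set.
\item For smooth systems with a nondegenerate quadratic term, we prove that no special initial condition is needed (Theorem \ref{thm:main}). A single linear filter, with no external input, turns sufficiently small perturbations in almost every direction into \emph{the same} prescribed trajectory. Until that trajectory begins, the state and the injected signal remain as small as desired.
\item For odd systems with a nondegenerate cubic term, including the example of \cite{GlennReid}, we prove the same up to sign and up to a small set of perturbation sizes.
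\end{itemize}

Earlier studies of attack impact usually allow the adversary to choose signals subject to a detector \cite{Teixeira,Anand}. Large deviations then arise from special features of the system, such as unstable zeros or unstable open-loop dynamics \cite{Teixeira,Khazraei}. Large transients caused by a manipulated static gain are studied in \cite{Eslami}. Bifurcation control \cite{AbedFu} and realization theorems for delay equations \cite{Faria} prescribe the dynamics near an equilibrium. To our knowledge, no earlier result prescribes a large trajectory under a gain bound arbitrarily close to the stability threshold.

Our constructions borrow three ideas from physics. We amplify a long, weak signal and then compress it, as in chirped pulse amplification \cite{Strickland}. We use narrowband signals to imitate arbitrary ones for a limited time, as in superoscillation \cite{Berry}. We also cancel a periodic orbit by a difference over one period, as in \cite{Pyragas}.

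\section{PROBLEM FORMULATION}

Following \cite{GlennReid}, consider the exposed system
\begin{equation}\label{plant}
\dot x=f(x,w),\qquad r=g(x,w),
\end{equation}
where the adversary writes $w(t)\in\R^m$ and reads $r(t)\in\R^p$. Our standing assumptions are that $f$ and $g$ are $C^1$ and vanish at the origin, that $A=D_xf(0,0)$ is Hurwitz, and that the transfer function $G$ of the linearization is not zero. An \emph{attack} is a finite order real system
\begin{equation}\label{attack}
\dot{\tilde x}=\tilde A\tilde x+\tilde Br,\qquad w=\tilde C\tilde x,
\end{equation}
with $\tilde A$ Hurwitz and transfer function $\Delta$. It is strictly proper, so the closed loop is a well-posed ODE in $\zeta=(x,\tilde x)$. A \emph{filter} is a stable, proper, real-rational transfer function.

\begin{defn}
A \emph{maneuver} is a continuous input $w_*$ on $(-\infty,L]$ together with a solution $x_*$ of \eqref{plant}, both vanishing for $t\le0$. A closed-loop solution \emph{executes} the maneuver at time $t_0$ within $\epsilon$ if its domain contains $[t_0,t_0+L]$ and
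$$|x(t)-x_*(t-t_0)|+|w(t)-w_*(t-t_0)|<\epsilon$$
at every time $t\le t_0+L$ in its domain. A solution \emph{leaves the origin} if $\zeta(t)\to0$ as $t\to-\infty$.
\end{defn}

There is no bound on the size of $w_*$. Note also that execution requires $|x|+|w|<\epsilon$ at all times before $t_0$.

We record some standard consequences of the stability of $A$. An input which is uniformly small on a half-line $(-\infty,t_1]$ has a unique uniformly small solution, obtained by contraction from the variation of constants formula. This solution depends continuously on the input in the supremum norm, and tends to zero at $-\infty$ if the input does. Together with continuous dependence on $[0,L]$, this shows that $x$ is uniformly close to $x_*$ whenever $w$ is uniformly close to $w_*$. The same formula shows that the remainder $\mathcal N(w)=r-Gw$ satisfies
\begin{equation}\label{remainder}
\|\mathcal N(w)-\mathcal N(w')\|_2\le\kappa(\delta)\|w-w'\|_2
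\end{equation}
on the half-line when $|w|,|w'|\le\delta$, where $\kappa(\delta)\to0$ as $\delta\to0$.

Hats denote Fourier transforms, and $C,c$ denote positive constants which may change from line to line. For a bounded interval $I$ whose closure lies in $(0,\infty)$, let $\mathcal S_I$ be the space of real Schwartz functions whose Fourier transforms are supported in the interior of $\pm I$. All intervals have positive length.

\section{REACHABILITY ANALYSIS}

A near-minimal attack can amplify small signals only in the narrow band where $\gamma\|G(j\omega)\|>1$. The following classical fact shows that such a band is rich enough.

\begin{lemma}\label{lem:dense}
The restrictions of $\mathcal S_I$ are dense in $C_0((-\infty,L])$.
\end{lemma}
\begin{proof}
Suppose that a finite real measure $\mu$ annihilates them. Then $\int e^{st}d\mu(t)$ is holomorphic for $\Re s>0$, continuous for $\Re s\ge0$, and zero on $jI$. By Schwarz reflection it vanishes identically, so $\mu=0$.
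\end{proof}

\begin{thm}\label{thm:reach}
Let \eqref{plant} satisfy the standing assumptions, and let $\gamma>1/\hn{G}$. For every maneuver and every $\epsilon>0$, there are an attack with $\hn\Delta<\gamma$ and a closed-loop solution which leaves the origin and executes the maneuver within $\epsilon$.
\end{thm}

\begin{proof}
Choose an interval $I$, numbers $\rho>1$ and $\gamma'<\gamma$, and a basis of unit vectors $a_1,\dots,a_m\in\C^m$ with $\gamma'|G(j\omega)a_i|\ge\rho$ on $I$. Vectors near a leading singular vector will do. By Lemma \ref{lem:dense}, there is a Schwartz function
$$u(t)=\Re\sum_{i=1}^m\int_I \psi_i(\omega)a_ie^{j\omega t}\,d\omega,$$
with smooth bounded $\psi_i$, which is as close to $w_*$ on $(-\infty,L]$ as we wish. Fix such a $u$. It suffices to construct attacks indexed by $M$, and solutions leaving the origin, for which $w\to u$ uniformly on $(-\infty,L]$ as $M\to\infty$.

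\emph{Choice of frequencies.} For each $i$, draw $M$ independent uniform points of $I$. List all these points as $\omega_k$. If $\omega_k$ was drawn for the index $i$, put $b_k=a_i$ and $c_k=|I|\psi_i(\omega_k)/M$. With probability tending to one, the $\omega_k$ are $M^{-3}$-separated and
\begin{equation}\label{sample}
\sup_{|t|\le M^6}\Big|\Re\sum_kc_kb_ke^{j\omega_kt}-u(t)\Big|\le M^{-1/4}.
\end{equation}
The first claim is a union bound. The second follows from Hoeffding's inequality on a grid of mesh $1/M$, since the derivatives in $t$ are uniformly bounded. Fix such frequencies.

\emph{The attack.} Let $\eta=M^{-5}$, $G_k=G(j\omega_k)$, and $\Delta_k=\rho\, b_k(G_kb_k)^*/|G_kb_k|^2$, so that $\|\Delta_k\|\le\gamma'$. Define
$$\Delta(s)=\sum_k\Big(\frac{\eta\Delta_k}{s-j\omega_k+\eta}+\frac{\eta\overline{\Delta_k}}{s+j\omega_k+\eta}\Big).$$
For $\Re s,\Im s\ge0$, let $\omega_k$ be nearest to $\Im s$ and put $\xi=(s-j\omega_k)/\eta$. All terms other than $\Delta_k/(1+\xi)$ sum to $O(\eta M^4)=O(1/M)$. Hence $\hn\Delta<\gamma$ for large $M$. Since $G(s)-G_k=O(\eta|\xi|)$, we also have
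\begin{equation}\label{local}
I_m-\Delta(s)G(s)=I_m-\frac{\rho\,\Pi_k}{1+\xi}+O(1/M),
\end{equation}
where the $\Pi_k=\Delta_kG_k/\rho$ are uniformly bounded idempotents with range $\C b_k$.

The main term of \eqref{local} has inverse $I_m+\rho\Pi_k/(1+\xi-\rho)$, which is bounded for imaginary $\xi$. Integrating the squared impulse response gives $\|\Delta\|_{L^2}^2\le C(M\eta+\eta^2M^5)$. Therefore $Q=(I_m-\Delta G)^{-1}\Delta$ satisfies, on the imaginary axis,
\begin{equation}\label{Qbounds}
\|Q\|_{L^\infty}\le C_1,\qquad \|Q\|_{L^2}+\|\Delta\|_{L^2}\le CM^{-2}.
\end{equation}

\emph{A linear solution.} The determinant of \eqref{local} is $(1+\xi-\rho)/(1+\xi)+O(1/M)$. By Rouch\'e's theorem it has a zero $\lambda_k=j\omega_k+\eta(\rho-1+o(1))$, with a null vector $b_k'=b_k+o(1)$, uniformly in $k$. Thus
$$u_M(t)=\Re\sum_kc_kb_k'e^{\lambda_kt}$$
solves $u_M=\Delta Gu_M$. Since $\sum|c_k|\le C$, the function $u_M$ differs by $o(1)$ on $(-\infty,L]$ from $e^{\eta(\rho-1)t}\Re\sum c_kb_ke^{j\omega_kt}$. It follows from \eqref{sample} that $u_M\to u$ uniformly there. The separation of the frequencies gives
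$$\|u_M\|_{L^2(-\infty,L]}^2\le C\big((M\eta)^{-1}+M^3\big)\le CM^4.$$

\emph{The nonlinear correction.} On $(-\infty,-M]$ we have $u_M\to0$ uniformly, so $\|\mathcal N(u_M)\|_2=o(M^2)$ by \eqref{remainder}. Fix a small $\delta$ with $C_1\kappa(2\delta)\le1/2$. Consider the map
$$e\mapsto Q\big[\mathbf 1_{(-\infty,-M]}\,\mathcal N(u_M+e)\big]\Big|_{(-\infty,-M]},$$
where $Q$ acts as a noncausal Fourier multiplier, on the set
$$\|e\|_\infty\le\delta,\qquad\|e\|_2\le2C_1\|\mathcal N(u_M)\|_2.$$
By \eqref{remainder} and \eqref{Qbounds}, the map is an $L^2$ contraction which preserves the second bound. By Cauchy--Schwarz, its values have supremum norm $M^{-2}o(M^2)=o(1)$. It therefore has a fixed point $e$, which tends to zero at $-\infty$ because it is a convolution of $L^2$ functions. Since $\Delta$ and $G$ are causal, $e=\Delta Ge+\Delta\mathcal N(u_M+e)$ on $(-\infty,-M]$. Hence $w=u_M+e$ satisfies $w=\Delta r$ and defines a closed-loop solution leaving the origin.

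Continue this solution forward, keeping the notation $e=w-u_M=\Delta(r-Gu_M)$. The signal $r-Gu_M$ has $L^2$ norm $o(M^2)$ on $(-\infty,-M]$. As long as $|e|\le\delta$ and $t\le L$, the state stays near $x_*$, so the remaining times add only $O(\sqrt M)$ to this norm. Then \eqref{Qbounds} gives $|e|=o(1)$. The solution thus extends to time $L$, and $w\to u$ uniformly.
\end{proof}

Let $\mathcal R$ be the set of states $x_*(L)$ reached by maneuvers. Let $\mathcal E(\gamma)$ be the set of states $x$ visited by solutions leaving the origin, under all attacks with $\hn\Delta<\gamma$.

\begin{cor}\label{cor:jump}
If $0<\gamma\le1/\hn G$, then $\mathcal E(\gamma)=\{0\}$. If $\gamma>1/\hn G$, then $\overline{\mathcal E(\gamma)}=\overline{\mathcal R}$.
\end{cor}
\begin{proof}
In the first case the closed loop is asymptotically stable by the small gain theorem, so only the zero solution leaves the origin. In the second case, Theorem \ref{thm:reach} gives $\mathcal R\subset\overline{\mathcal E(\gamma)}$. Conversely, cutting off the input of a solution leaving the origin, continuously and in the remote past, gives time-shifted maneuvers which converge to it.
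\end{proof}

\section{SELF-STARTING FEEDBACK ATTACKS}

In Theorem \ref{thm:reach}, the maneuver is encoded in the relative phases of many unstable modes, and a typical perturbation will not have these phases. We now encode the maneuver in $\Delta$ itself.

Suppose that $f$ and $g$ are $C^\infty$. The formal response of \eqref{plant} to $w=\sum_iw_ie^{s_it}$, with $\Re s_i\ge0$, is the sum over $k\ge1$ and $i_1,\dots,i_k$ of the terms
$$H_k(s_{i_1},\dots,s_{i_k})[w_{i_1},\dots,w_{i_k}]\,e^{(s_{i_1}+\dots+s_{i_k})t}.$$
Here the $H_k$ are the symmetric Volterra kernels \cite{Rugh}. They are rational, they have no poles when all $\Re s_i\ge0$, and $H_1=G$.

\begin{defn}\label{def:nondeg}
The system is \emph{quadratically nondegenerate} if neither $H_2(s,s)$ nor $H_2(2s,-s)$ is identically zero. It is \emph{cubically nondegenerate} if $f$ and $g$ are odd in $(x,w)$ and none of the functions $H_3(s,s,ks)$, $k=-1,1,3,5,\dots$, is identically zero.
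\end{defn}

No condition is placed on the size or sign of these terms.

\begin{thm}\label{thm:main}
Let \eqref{plant} satisfy the standing assumptions, and suppose that it is $C^\infty$ and quadratically or cubically nondegenerate. Let $\gamma>1/\hn G$ and $0<\epsilon<1$, and fix a maneuver. There is an attack with $\hn\Delta<\gamma$ whose linearized closed loop has a simple nonreal eigenvalue $\lambda$, with $\Re\lambda>0$ and left eigenvector $\ell$, such that the following holds. For every $c>0$, all sufficiently small initial states $\zeta_0\ne0$ with $|\ell\zeta_0|\ge c|\zeta_0|$ satisfy:
\begin{itemize}
\item[(a)] In the quadratic case, the solution from $\zeta_0$ executes the maneuver within $\epsilon$.
\item[(b)] In the cubic case, put
\begin{equation}\label{phase}
\theta=\arg(\ell\zeta_0)-\frac{\Im\lambda}{\Re\lambda}\log|\ell\zeta_0|.
\end{equation}
The solution from $\zeta_0$ executes the maneuver within $\epsilon$ if $\sin\theta\ge\epsilon$, and its negative if $\sin\theta\le-\epsilon$.
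\end{itemize}
\end{thm}

The real kernel of $\ell$ has codimension two. Thus in (a), the proportion of successful initial states in a ball about the origin tends to one as the ball shrinks. In (b), the sign ambiguity is forced by symmetry, and along each ray outside the kernel the excluded radii have logarithmic density $\frac2\pi\arcsin\epsilon$.

\begin{rmk}
If $G$ is strictly proper, the attack may start at rest, with only $x$ perturbed. Indeed, $\ell=(0,\tilde\ell)$ would make $\lambda$ an eigenvalue of $\tilde A$, so $\ell$ is nonzero on almost every $(x_0,0)$.
\end{rmk}

\begin{rmk}
Conclusion (a) is false for linear systems. Take $L=2$, $\epsilon=0.1$, and a maneuver with $\max|w_*|=|w_*(1)|=1$. Suppose that $\zeta_0$ and $2\zeta_0$ execute it at times $t_0$ and $t_0'$, with inputs $w$ and $2w$. Since $|2w(t_0+1)|>1.8$, we must have $t_0+1>t_0'+2$. But then $|2w(t_0'+1)|<0.2$, whereas this value must exceed $0.9$.
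\end{rmk}

The attack has two parallel parts. A \emph{starter} supplies the fastest unstable mode and saturates in a small limit cycle. The onset of this oscillation is a signal which remembers only one phase $\theta$ of the initial state. A much slower \emph{amplifier} converts that signal into the maneuver, and removes the dependence on $\theta$ in the process. For the rest of this section, we assume the hypotheses of Theorem \ref{thm:main}.

\subsection{The Starter}

We first choose a column filter $a$ and a strictly proper row filter $b$, of norm at most one, such that the scalar kernels
$$h_k=b(s_1+\dots+s_k)H_k(s_1,\dots,s_k)[a(s_1),\dots,a(s_k)]$$
satisfy $\gamma\hn{h_1}>1$ and the same nonvanishing conditions as the $H_k$. The rank one construction in \cite[Ch.~9]{Zhou}, followed by a wide low-pass filter, gives the norm condition. Now perturb the entries of $a$ and $b$ by real cubic polynomials divided by $(s+1)^4$. This moves their values freely at any two conjugate pairs of nonzero imaginary points. Each condition of Definition \ref{def:nondeg} therefore fails for $h_k$ only on a proper algebraic set of perturbations. Almost every small perturbation works, after a slight rescaling.

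Given a strictly proper scalar filter $D$, the starter is the system \eqref{plant} with
$$y=br,\qquad w=aDy+v,$$
where $v$ is a new input. We write it as
\begin{equation}\label{starter}
\dot X=F(X,v),\qquad y=YX,
\end{equation}
with Jacobian $J=F_X(0,0)$. Call $D$ \emph{admissible} if $\hn D<\gamma$ and the following two conditions hold.
\begin{itemize}
\item[(S1)] The matrix $J$ has simple eigenvalues $\lambda,\bar\lambda$, with $\sigma=\Re\lambda>0$ and $\Im\lambda>0$, and its other eigenvalues have negative real part. For $v=0$, all nonzero solutions on the unstable manifold converge to an exponentially stable periodic orbit $\Gamma=\{X_\Gamma(t)\}$, of period $T_0=2\pi/\Omega$.
\item[(S2)] There is a compact interval $I\subset(0,\infty)$ such that the sets $I+l\Omega$ and $-I+l\Omega$, $l\in\Z$, are pairwise disjoint, and
$$(\gamma-|D(j\omega)|)\,|G_\Gamma(\omega)|>1\quad\text{for }\omega\in I.$$
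\end{itemize}
The row vector $G_\Gamma(\omega)$ is the frequency response about $\Gamma$. It is the mean of $YZ(t)$, where $Z$ is the unique $T_0$-periodic solution of
\begin{equation}\label{Z}
\dot Z=(F_X(X_\Gamma,0)-j\omega)Z+F_v(X_\Gamma,0).
\end{equation}

A smooth planar focus with eigenvalues off the imaginary axis is smoothly linearizable \cite{Sternberg}. The nonzero solutions on the unstable manifold are therefore time shifts of solutions $X_\theta(t)$ given by a smooth function of
$$z=e^{j\theta+\lambda t}.$$
Let $y_\theta=YX_\theta$, and normalize $z$ so that $Dy_\theta=z+\bar z+O(|z|^2)$. For $\alpha=(\alpha_1,\alpha_2)$, write $z^\alpha=z^{\alpha_1}\bar z^{\alpha_2}$ and $s_\alpha=\alpha_1\lambda+\alpha_2\bar\lambda$. The points $s_\alpha$ are distinct. Let $\sum y_\alpha z^\alpha$ be the Taylor series of $y_\theta$. Finally, let $\Lambda$ consist of the $\alpha\ne0$ with $|\alpha_1-\alpha_2|\le1$ in the quadratic case, and of the $\alpha$ with $|\alpha|=\alpha_1+\alpha_2$ odd in the cubic case.

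\begin{lemma}\label{lem:starter}
There are $\lambda$, $\delta>0$, and a continuous function $v_*$ on $(-\infty,L]$ vanishing for $t\le0$, such that for every integer $d$ some admissible $D$ with this $\lambda$ has the following properties.
\begin{itemize}
\item[\rm(S3)] Along each $X_\theta$ we have $|x|+|w|\le\epsilon/2$. Moreover, suppose that $X(t_1)$ is within $\delta$ of $\Gamma$ and that $|v-v_*|\le\delta$ on $[t_1,t_2]$, where $t_1\le0$ and $t_2\le L$. Then on $[t_1,t_2]$ we have
$$|x-x_*|+|w-w_*|\le\epsilon/2,$$
$X$ stays in a fixed bounded set, and for $t\le0$ it stays in a fixed compact subset $U$ of the basin of $\Gamma$.
\item[\rm(S4)] $y_\alpha\ne0$ for all $\alpha\in\Lambda$ with $|\alpha|\le d$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A critical loop.} Choose $\omega_0,\omega_1>0$ with $\gamma|h_1(j\omega_i)|>1$ and $2\omega_1\notin\omega_0\Z$. Put $s_0=j\omega_0$. We may assume that $h_2(s_0,s_0)h_2(2s_0,-s_0)\ne0$ in the quadratic case, and that $h_3(s_0,s_0,-s_0)\ne0$ in the cubic case. For a small complex $\beta$ with $\Re\beta>0$, let
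$$R(\xi)=1-\frac{\xi}{\xi+1}\Big(\frac{\xi+\beta}{\xi+|\beta|}\Big)^2.$$
On $\Re\xi\ge0$ we have $|R(\xi)-(1+\xi)^{-1}|\le4|\beta|$, and $1-R$ has only the simple zero $\xi=0$. Also $R'(0)=-\beta^2/|\beta|^2$ and $R(\infty)=0$. For small $\eta>0$, set
$$D(s)=D_1(s)+\chi R\Big(\frac{s-s_0}\eta\Big)+\bar\chi\bar R\Big(\frac{s+s_0}\eta\Big).$$
Here $\bar R$ has conjugated coefficients, and $D_1$ is a small strictly proper filter vanishing at $0$ and $s_0$. The number $\chi=1/h_1(s_0)+O(\eta)$ is chosen to make $D(s_0)h_1(s_0)=1$.

If $D_1$, $|\beta|$ and $\eta$ are small, then $\hn D<\gamma$ and $D(j\omega_1)$ is small. In the closed right half plane, $|Dh_1|<1$ outside discs of radius $C\eta$ about $\pm s_0$. In the disc about $s_0$, the function $1-Dh_1$ converges to $1-R(\xi)$ in the variable $\xi=(s-s_0)/\eta$. By Hurwitz's theorem, its only zeros with $\Re s\ge0$ are simple zeros at $\pm s_0$. Thus $J$ has these simple eigenvalues and is otherwise stable.

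\emph{A supercritical bifurcation.} Let $\dot z=s_0z+c_1z|z|^2+\cdots$ be the normal form on the center manifold, with $Dy=z+\bar z+\cdots$, and put $Q=D/(1-Dh_1)$. The terms $z^2$ and $z\bar z$ of $Dy$ have coefficients $Q(2s_0)h_2(s_0,s_0)$ and $2Q(0)h_2(s_0,-s_0)$. The nonlinear kernels therefore contribute to $y$ the resonant term $ez^2\bar z$, where
\begin{align*}
e={}&3h_3(s_0,s_0,-s_0)+4Q(0)h_2(s_0,-s_0)h_2(s_0,0)\\
&+2Q(2s_0)h_2(s_0,s_0)h_2(2s_0,-s_0).
\end{align*}
The linear loop sends the secular term $c_1te^{s_0t}$ to $c_1(t+(Dh_1)'(s_0))e^{s_0t}$. Balancing resonant terms gives the frequency domain Hopf formula (cf.\ \cite{MeesChua})
$$c_1=-D(s_0)\,e/(Dh_1)'(s_0).$$
As $\eta\to0$, $e$ tends to a limit $e_0$ which does not depend on $\beta$. In the cubic case $e_0\ne0$, and in the quadratic case we make $e_0\ne0$ by the choice of $D_1(2s_0)$. Since
$$c_1/\eta\to e_0|\beta|^2/(h_1(s_0)\beta^2),$$
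we can choose $\arg\beta$, and then $\eta$, so that $\Re c_1<0$. Call the resulting filter $D^0$.

By varying $\chi$, we can move the eigenvalue $s_0$ to any nearby $\lambda$. The supercritical Hopf theorem \cite{Kuznetsov} states that for such $\lambda$ with $\Re\lambda>0$, the unstable manifold is a disc whose nonzero solutions converge to an exponentially stable cycle. As $\lambda\to s_0$, the disc shrinks to the origin and $\Omega\to\omega_0$. This gives (S1). Since $\omega_1\notin\omega_0\Z$, the periodic solution of \eqref{Z} at $\omega_1$ is continuous in this limit. Hence $G_\Gamma(\omega_1)$ tends to $bG/(1-D^0h_1)$ evaluated at $j\omega_1$. As $|bG|\ge|h_1|$ and $D^0(j\omega_1)$ is small, (S2) holds on a short interval about $\omega_1$.

\emph{Tracking.} Put $v_*=w_*-aD^0b\,g(x_*,w_*)$. The starter with filter $D^0$, initial state zero, and input $v_*$ reproduces the maneuver. By continuous dependence, the error on $[0,L]$ is at most $\epsilon/4$ when $\lambda-s_0$, $X(0)$ and $v-v_*$ are small. Small inputs keep solutions near the exponentially stable orbit $\Gamma$, and $\Gamma$ is near the origin. Thus each $\lambda$ near $s_0$ with $\Re\lambda>0$ gives (S3), with $\epsilon/4$ in place of $\epsilon/2$ and some number $2\delta$ in place of $\delta$.

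\emph{Nonzero coefficients.} Write $Dy_\theta\sim\sum u_\alpha z^\alpha$, so that $u_\alpha=D(s_\alpha)y_\alpha$. We have $y_\alpha=h_1(s_\alpha)u_\alpha+e_\alpha$, where $e_\alpha$ collects the contributions of $h_2,h_3,\dots$ and involves only coefficients of lower degree. Clearly $y_\alpha\neq0$ for $|\alpha|=1$. For $|\alpha|\ge2$,
$$y_\alpha=\frac{e_\alpha}{1-(Dh_1)(s_\alpha)},\qquad u_\alpha=q_\alpha e_\alpha,\quad q_\alpha=Q(s_\alpha).$$
Thus $e_\alpha$ is a polynomial in the $q_{\alpha'}$ with $2\le|\alpha'|<|\alpha|$, whose coefficients depend only on $\lambda$. We claim that for almost every $\lambda$, this polynomial is nonzero for all $\alpha\in\Lambda$ with $|\alpha|\ge2$. Below, $\iota$ and $\iota'$ denote indices of degree one.

In the quadratic case, $e_{(1,1)}=2h_2(\lambda,\bar\lambda)$. Every $\alpha\in\Lambda$ of higher degree equals $\alpha'+\iota$, where $\alpha'\in\Lambda$ has two positive entries, and
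$$\partial e_\alpha/\partial q_{\alpha'}=2h_2(s_\iota,s_{\alpha'})\,e_{\alpha'}.$$
The arguments of $h_2$ are independent linear forms in $(\lambda,\bar\lambda)$. Since $h_2\not\equiv0$, these factors are nonzero for almost every $\lambda$.

In the cubic case, only odd degrees occur. Write $\alpha=\alpha'+\iota+\iota'$ and $h=h_3(s_\iota,s_{\iota'},s_{\alpha'})$. If $|\alpha|=3$, then $e_\alpha$ is a positive multiple of $h$. Otherwise $\partial e_\alpha/\partial q_{\alpha'}$ is a positive multiple of $he_{\alpha'}$. The factor $h$ is a rational function of $(\lambda,\bar\lambda)$, and it is not identically zero because it equals $h_3(s,s,|\alpha'|s)$ at $\lambda=\bar\lambda=s$. In both cases the claim follows by induction.

Fix such a $\lambda$, together with its $\delta$. Given $d$, add to $D$ a strictly proper filter $D_2$ with $D_2(\lambda)=0$, with a fixed stable denominator of high degree, and with a small numerator. This keeps $\lambda$ fixed. It moves $(q_\alpha)_{2\le|\alpha|\le d}$ through an open set of tuples satisfying $q_{(\alpha_2,\alpha_1)}=\overline{q_\alpha}$. A nonzero polynomial cannot vanish on such a set, so (S4) holds for arbitrarily small $D_2$.

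It remains to see that the other properties survive. Realize $aD_2$ with separate states, fixed state and input matrices, and a small output matrix. When the output matrix is zero, the new states form a stable cascade, so (S1) and (S2) hold. Both persist under small perturbations, because hyperbolic cycles and local unstable manifolds vary continuously and compact subsets of the basin remain in the basin. The bound along the $X_\theta$ persists for the same reason. Finally, the new states are bounded while the old ones are, and they act on the old starter as an addition to $v$. This addition has size at most $\delta$ when $D_2$ is small. Hence (S3) holds with $\delta$, which does not depend on $d$.
\end{proof}

We now select $d$. In the quadratic case, let $\Theta=\R/2\pi\Z$ and $V(z)=v_*(t)$, where $z=e^{j\theta+\lambda t}$. In the cubic case, let $\Theta=\{\theta:\sin\theta\ge\epsilon\}$ and
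$$V(z)=\operatorname{sat}(\epsilon^{-1}\sin\theta)\,v_*(t),$$
where $\operatorname{sat}$ clips its argument to $[-1,1]$. With $V(0)=0$, the function $V$ is continuous on the disc $|z|\le e^{\sigma L}$. It is radial in the first case and odd in the second. By the Weierstrass theorem, it is within $\delta/4$ of an $\R^m$-valued polynomial
$$W(z)=\sum_{\alpha\in\Lambda,\ |\alpha|\le d}W_\alpha z^\alpha .$$
Fix the filter $D$ given by Lemma \ref{lem:starter} for this $d$.

\subsection{Shaping the Onset Signal}

The onset of the oscillation is isolated by
$$\varphi_\theta(t)=y_\theta(t)-y_\theta(t-T_0).$$
Uniformly in $\theta$, this signal is $O(e^{\sigma t})$ as $t\to-\infty$ and $O(e^{-ct})$ as $t\to\infty$. Its two-sided Laplace transform $\Phi_\theta(s)$ is holomorphic for $-c<\Re s<\sigma$ and continuous in $\theta$. Fix a compact interval $I'$ in the interior of $I$. The next lemma shows that one narrowband kernel, of unrestricted gain, serves all phases simultaneously.

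\begin{lemma}\label{lem:shape}
There is $K\in\mathcal S_{I'}^m$ such that
$$|(K*\varphi_\theta)(t)-v_*(t)|\le\delta/2\quad\text{for }\theta\in\Theta,\ t\le L.$$
\end{lemma}
\begin{proof}
It suffices to approximate each component of $W(e^{j\theta+\lambda t})$ in $C_0(\R/2\pi\Z\times(-\infty,L])$ by functions $K*\varphi_\theta$ with $K\in\mathcal S_{I'}$. Let $\mu$ be a finite real measure annihilating all of these, and put
$$S(s)=\int\Phi_\theta(s)e^{st}\,d\mu(\theta,t).$$
This function is continuous for $0\le\Re s<\sigma$ and holomorphic in the interior of that strip. By assumption, $\Re\int_{I'}\hat K(\omega)S(j\omega)d\omega=0$ for all $K\in\mathcal S_{I'}$. Hence $S$ vanishes on $jI'$, and so identically.

Subtracting the Taylor polynomial of $\varphi_\theta$ on $t<0$ shows that
$$\Phi_\theta(s)-\sum_{1\le|\alpha|\le d}\frac{(1-e^{-s_\alpha T_0})\,y_\alpha\, e^{j(\alpha_1-\alpha_2)\theta}}{s_\alpha-s}$$
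extends holomorphically to $0<\Re s<(d+1)\sigma$, with local bounds uniform in $\theta$. Thus $S$ extends meromorphically, and its residue at $s_\alpha$ is
$$-(1-e^{-s_\alpha T_0})\,y_\alpha\int z^\alpha d\mu .$$
These residues are zero. Since $\Re s_\alpha>0$, (S4) shows that $\mu$ annihilates every monomial of $W$. The result follows from the Hahn--Banach theorem.
\end{proof}

\subsection{Amplification within the Gain Budget}

The gain of $K$ may be far larger than $\gamma$. We obtain it by passing a weak signal through the system many times. Since the starter is oscillating meanwhile, we first describe a single pass near $\Gamma$.

\begin{lemma}\label{lem:pass}
Let $X:\R\to U$ solve \eqref{starter} with an input $v\in L^2$ whose spectrum lies in $\pm I$. If $\|v\|_\infty$ is small, then $\varphi(t)=y(t)-y(t-T_0)$ belongs to $L^2$ and
$$\big\|\hat\varphi-(1-e^{-j\omega T_0})G_\Gamma\hat v\big\|_{L^2(I)}\le o(1)\,\|v\|_2,$$
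uniformly as $\|v\|_\infty\to0$.
\end{lemma}
\begin{proof}
Let $\Psi$ be the transition matrix of $F_X(X_\Gamma(t),0)$, and let $B(t)=F_v(X_\Gamma(t),0)$. For $\tau>0$, put
\begin{align*}
\Xi(t,\tau)&=\Psi(t,t-\tau)-\mathbf 1_{\tau>T_0}\Psi(t-T_0,t-\tau),\\
\nu(t,\tau)&=Y\,\Xi(t,\tau)B(t-\tau).
\end{align*}
The neutral Floquet mode is periodic and cancels, so $|\Xi|+|\nu|\le Ce^{-c\tau}$. Every bounded solution of $\dot\xi=F_X\xi+Bv+\varrho$, with $v$ and $\varrho$ bounded, therefore satisfies
\begin{align}
Y(\xi(t)-\xi(t-T_0))={}&\int_0^\infty\nu(t,\tau)v(t-\tau)d\tau\notag\\
&+O\Big(\int_0^\infty e^{-c\tau}|\varrho(t-\tau)|d\tau\Big).\label{voc}
\end{align}
Let $\nu_0(\tau)$ be the mean of $\nu(t,\tau)$ over a period. Applying \eqref{voc} to $e^{j\omega t}Z(t)$, with $Z$ as in \eqref{Z}, gives $\hat\nu_0=(1-e^{-j\omega T_0})G_\Gamma$.

Since $U$ is a compact subset of the basin and $v$ is small, $X$ lies in a thin tube about $\Gamma$ at all times. Let $X_\Gamma(\psi(t))$ be the point of $\Gamma$ nearest to $X(t)$, and let $P=|X-X_\Gamma(\psi)|+|v|$. Transverse exponential stability gives
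$$\|P\|_2\le C\|v\|_2,\quad\|P\|_\infty\le C\|v\|_\infty,\quad|\dot\psi-1|\le CP.$$
Fix $t$, and set $\xi(t')=X(t')-X_\Gamma(\psi(t)+t'-t)$. Then
$$|\xi(t-\tau)|\le P(t-\tau)+C\int_0^\tau P(t-\tau')d\tau'.$$
Moreover, $\xi$ solves the time-shifted variational equation with $\varrho=O(|\xi|^2+|v|^2)$. By \eqref{voc} and Minkowski's inequality,
$$\varphi(t)=\int_0^\infty\nu(\psi(t),\tau)v(t-\tau)\,d\tau$$
up to an error of $L^2$ norm $O(\|v\|_\infty\|v\|_2)$.

Replace $\nu$ by a Fej\'er mean $\sum_le^{jl\Omega\psi}\nu_l(\tau)$ in its first variable. By dominated convergence, this changes the integral in $L^2$ by an arbitrarily small multiple of $\|v\|_2$. The term $l=0$ is $\nu_0*v$. Each of the finitely many other terms has the form
$$\chi_l\cdot e^{jl\Omega t}(\nu_l*v),\qquad\chi_l=e^{jl\Omega(\psi(t)-t)}.$$
The second factor has spectrum in $\pm I+l\Omega$. By (S2), there is a Schwartz kernel whose Fourier transform is zero on these sets and one on $I$. Since $|\dot\chi_l|=O(\|v\|_\infty)$, convolution with this kernel commutes with multiplication by $\chi_l$ up to an operator of norm $O(\|v\|_\infty)$ on $L^2$. These terms thus contribute $o(1)\|v\|_2$ on $I$.
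\end{proof}

By (S2), there is $\rho>1$ with $|D|+\rho/|G_\Gamma|<\gamma$ on $I$. Let $0\le\chi_0\le1$ be a smooth cutoff supported in the interior of $I$ and equal to one on $I'$. With the orthogonal projection $\Pi=G_\Gamma^*G_\Gamma/|G_\Gamma|^2$, define on $I$
\begin{align*}
E_0&=\chi_0\,\rho\,G_\Gamma^*/|G_\Gamma|^2,\\
E_1&=\rho^{1-N}(1-e^{-j\omega T_0})(I_m+(N-1)\Pi)^{-1}\hat K .
\end{align*}
Since $|E_1|\le2\rho^{1-N}|\hat K|$, we can fix $N\ge2$ so that
\begin{equation}\label{budget}
|D|+|E_0|+|E_1|<\gamma\quad\text{on }I.
\end{equation}
Let $k\in\mathcal S_I^m$ be the kernel whose transform on $I$ is
\begin{equation}\label{chirp}
\hat k=E_0e^{jM\omega^2}+E_1e^{-j(N-1)M\omega^2}.
\end{equation}
The two chirps can cancel for the first time on the $N$th pass.

A \emph{chain} for $\theta$ is a sequence $v_1,\dots,v_n$, with $n\le N$, such that $v_1=k*y_\theta$ and $v_{i+1}=k*YX_i$. Here $X_i:\R\to U$ is any solution of \eqref{starter} with input $v_i$.

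\begin{lemma}\label{lem:chain}
For all large $M$, every chain with $\theta\in\Theta$ satisfies $\|v_n\|_\infty<\delta$ if $n<N$, and $\sup_{t\le L}|v_N-v_*|<\delta$ if $n=N$.
\end{lemma}
\begin{proof}
The factor $1-e^{-j\omega T_0}$ does not vanish on $I$. Hence, for bounded $y$, the signal $k*y$ is obtained from $y(t)-y(t-T_0)$ by the smooth multiplier $\hat k/(1-e^{-j\omega T_0})$. We claim that as $M\to\infty$,
\begin{equation}\label{passes}
\hat v_n=(\hat kG_\Gamma)^{n-1}\hat k\,\frac{\Phi_\theta(j\omega)}{1-e^{-j\omega T_0}}+o(1)\quad\text{in }L^2(I),
\end{equation}
uniformly over $\theta$ and over chains. This is exact for $n=1$.

Assume \eqref{passes} for some $n$, and expand the product. A term with $i$ factors $E_1$ has phase $e^{j(n-iN)M\omega^2}$ and a smooth amplitude independent of $M$. If $n\ne iN$, van der Corput's lemma shows that its inverse transform is uniformly $O(M^{-1/2})$. Errors in $L^2(I)$ also give uniform errors in time, because $I$ is bounded. Thus for $n<N$ we have $\|v_n\|_\infty\to0$, while $\|v_n\|_2$ stays bounded. Lemma \ref{lem:pass} then gives \eqref{passes} for $n+1$.

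For $n=N$, only the terms with one factor $E_1$ survive. On $I'$ we have $G_\Gamma E_0=\rho$ and $E_0G_\Gamma=\rho\Pi$. These terms of $(\hat kG_\Gamma)^{N-1}\hat k$ therefore sum to
$$\rho^{N-1}(I_m+(N-1)\Pi)E_1=(1-e^{-j\omega T_0})\hat K.$$
Hence $v_N=K*\varphi_\theta+o(1)$ uniformly, and Lemma \ref{lem:shape} completes the proof.
\end{proof}

\subsection{Closing the Loop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $M$ as in Lemma \ref{lem:chain}. We make $k$ causal by a long delay $T$, which also separates the passes.

\emph{The attack.} The functions $t^ie^{-t}$ span a dense subspace of $L^1(0,\infty)$. There are therefore strictly proper filters $\Delta_T$ whose impulse responses $k_T$ satisfy
\begin{equation}\label{kT}
\|k_T-k(\cdot-T)\|_{L^1(\R)}\to0\quad\text{as }T\to\infty.
\end{equation}
In particular,
\begin{equation}\label{weighted}
\int_0^\infty|k_T(t)|e^{-\sigma t/2}dt\to0.
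\end{equation}
Thus $\Delta_T(\lambda)\to0$. By subtracting small real combinations of $(s+1)^{-1}$ and $(s+1)^{-2}$, we may assume that $\Delta_T(\lambda)=0$. The attack is
$$\Delta=(aD+\Delta_T)\,b .$$
It is stable and strictly proper, and $\hn\Delta<\gamma$ for large $T$ by \eqref{budget} and \eqref{kT}. The closed loop is \eqref{starter} with $v=\Delta_Ty$.

Let $G_s=bG/(1-Dh_1)$ be the transfer function of the starter at the origin. The closed-loop characteristic polynomial is the product of that of $J$, a stable polynomial, and $1-G_s\Delta_T$. Since $\Delta_T(\lambda)=0$, the function $G_s\Delta_T$ is holomorphic and bounded on $\Re s\ge\sigma/2$. It tends to zero uniformly there, by \eqref{weighted} and the maximum principle. Hence $\lambda$ and $\bar\lambda$ are simple closed-loop eigenvalues, and all others have real part less than $\sigma/2$.

\emph{Leading solutions.} Write $X_\theta=2\Re(zX_\lambda)+O(|z|^2)$. Since $\Delta_T(\lambda)=0$, the vector $X_\lambda$ extends to a closed-loop eigenvector $\zeta_\lambda$. Call a closed-loop solution \emph{leading}, with phase $\theta$, if
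$$\zeta(t)=2\Re(z\zeta_\lambda)+O(e^{2\sigma t})\quad\text{as }t\to-\infty.$$
For such a solution, $X'=X-2\Re(zX_\lambda)$ satisfies
$$X'(t)=\int_{-\infty}^te^{J(t-\tau)}\big(F(X,v)-JX\big)d\tau,\quad v=k_T*YX'.$$
Use the norm $\sup_{t\le-t_2}e^{-2\sigma t}|X'(t)|$. We have $\|e^{Jt}\|\le Ce^{\sigma t}$ for $t\ge0$, and convolution with $k_T$ has norm $o(1)$ by \eqref{weighted}. Hence the right side is a contraction on any sufficiently large ball, once $t_2$ is large, uniformly for large $T$. The leading solution is therefore unique, and it converges as $T\to\infty$ to the fixed point for $v=0$, which is $X_\theta$. By \eqref{weighted} and continuous dependence,
\begin{equation}\label{early}
X\to X_\theta\ \text{ and }\ v\to0\quad\text{on }(-\infty,t_1],
\end{equation}
uniformly in $t$ and $\theta$, for each fixed $t_1$.

\emph{Execution of the maneuver.} Choose $t_1$ so that every $X_\theta(t_1)$ is within $\delta/2$ of $\Gamma$. We claim that for large $T$, every leading solution with $\theta\in\Theta$ satisfies
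\begin{equation}\label{goal}
|v(t)-v_*(t-NT)|<\delta\quad\text{for }t\le NT+L.
\end{equation}
While this inequality holds, \eqref{early} and (S3), shifted by $NT$, keep $X$ uniformly bounded. If the claim fails, there are thus $T\to\infty$, phases $\theta_T\to\theta\in\Theta$, and first times $\tau_T\le NT+L$ at which the left side of \eqref{goal} equals $\delta$. By \eqref{early}, $\tau_T\to\infty$. After passing to a subsequence, there is $1\le n\le N$ such that $\tau_T-iT\to\infty$ for $i<n$ and
$$\tau_T-nT\to t_*\in[-\infty,\infty).$$

By the Arzel\`a--Ascoli theorem, we may assume that $X(\tau_T-iT+\cdot)$ converges locally uniformly on $\R$ to some $X^i$, for $1\le i\le n$. By \eqref{kT} and dominated convergence,
$$v(\tau_T)\to(k*YX^1)(0),$$
and for $i<n$ the function $X^i$ solves \eqref{starter} with input $k*YX^{i+1}$. These $X^i$ stay in $U$ by (S3).

If $t_*=-\infty$, then $X^n=0$ by \eqref{early}. Lemma \ref{lem:pass}, applied repeatedly with zero input, gives $v(\tau_T)\to0$. Since $v_*(\tau_T-NT)=0$ eventually, this is a contradiction. If $t_*$ is finite, then $X^n=X_\theta(t_*+\cdot)$. After a time shift, the signals $k*YX^n,\dots,k*YX^1$ form a chain, and $v(\tau_T)\to v_n(t_*)$. Meanwhile, $v_*(\tau_T-NT)$ tends to $0$ if $n<N$, and to $v_*(t_*)$ with $t_*\le L$ if $n=N$. This contradicts Lemma \ref{lem:chain}, and proves \eqref{goal}.

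Fix a large $T$. By \eqref{early}, \eqref{goal} and (S3), every leading solution with $\theta\in\Theta$ executes the maneuver at time $NT$ within $3\epsilon/4$.

\emph{Small initial states.} Let $\ell$ be the left eigenvector for $\lambda$ with $\ell\zeta_\lambda=1$. The spectral gap and variation of constants give
$$\zeta(t)=2\Re\big((\ell\zeta_0)e^{\lambda t}\zeta_\lambda\big)+O\big(|\zeta_0|e^{\sigma t/2}+|\zeta_0|^2e^{2\sigma t}\big)$$
as long as $|\zeta_0|e^{\sigma t}$ is below a fixed constant. Put $t_0=-\sigma^{-1}\log|\ell\zeta_0|$, so that $(\ell\zeta_0)e^{\lambda t_0}=e^{j\theta}$ with $\theta$ as in \eqref{phase}. Consider any sequence $\zeta_0\to0$ with $|\ell\zeta_0|\ge c|\zeta_0|$ and $\theta\in\Theta$. For some $t_3$ depending on $c$,
$$\zeta(t_0+t)=2\Re(z\zeta_\lambda)+O(e^{2\sigma t})+o(1)$$
uniformly on $-t_0\le t\le-t_3$. Along a subsequence, $\zeta(t_0+\cdot)$ therefore converges to a leading solution with phase in $\Theta$, uniformly on $[-t_0,-t_3]$. By continuous dependence, the convergence extends to $[-t_0,NT+L]$. It follows that all sufficiently small such $\zeta_0$ execute the maneuver within $\epsilon$, at time $t_0+NT$.

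This proves (a) and the first half of (b). The second half follows by replacing $\zeta_0$ with $-\zeta_0$, since the closed loop is odd.
\end{proof}

\begin{rmk}
The order of the attacks cannot be bounded independently of the maneuver and the tolerance. A stable scalar system of order $\tilde n$ has peak gain at most $(2\tilde n+1)\hn\Delta$ \cite{BoydDoyle}. Thus when $m=p=1$, solutions leaving the origin obey $\sup|w|\le(2\tilde n+1)\gamma\sup|r|$. If $r$ depends only on $x$, a short input pulse of unit height makes the required ratio arbitrarily large.
\end{rmk}

\section{ILLUSTRATIVE EXAMPLES}

The example of \cite{GlennReid} is
$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2-x_2^3+w,\qquad r=x_2,$$
for which $G(s)=s/(s^2+s+1)$ and $\hn G=1$. Under the static feedback $w=(1+\epsilon)r$, the cubic damping confines the motion to a limit cycle of amplitude asymptotic to $2\sqrt{\epsilon/3}$.

Every smooth path $x_1(t)$ vanishing for $t\le0$ defines a maneuver, since the equations can be solved for $w$. Moreover, the system is odd and
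$$H_3(s_1,s_2,s_3)=-G(s_1+s_2+s_3)G(s_1)G(s_2)G(s_3),$$
so it is cubically nondegenerate. By Theorem \ref{thm:main}(b), an attack of norm less than $1.001$ can make this oscillator trace any such path, up to sign and to any accuracy, from most small perturbations. The damping term which defeats the minimal attack in \cite{GlennReid} is what allows this attack to time itself.

As a second example, consider the swing equation of a loaded generator,
$$\ddot\phi+d_0\dot\phi+\sin(\phi_e+\phi)=\sin\phi_e+w,\qquad r=\dot\phi,$$
with $d_0>0$ and $0<\phi_e<\pi/2$. Let $P(s)=(s^2+d_0s+\cos\phi_e)^{-1}$. Then $G=sP$, $\hn G=1/d_0$, and
$$H_2(s_1,s_2)=\tfrac12\sin\phi_e\;G(s_1+s_2)P(s_1)P(s_2).$$
This system is quadratically nondegenerate. No attack of norm less than $d_0$ destabilizes its operating point. For any $\gamma>d_0$, however, Theorem \ref{thm:main}(a) gives an attack under which the rotor slips a prescribed number of revolutions in a prescribed direction. This happens after any sufficiently small perturbation along almost any fixed ray.

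\section{CONCLUSION}

For a $C^1$ system with a stable, nonzero linearization, we showed that the gain $1/\hn G$ at which local stability can be lost is also the gain above which every finite-time maneuver can be approximated. For smooth systems with a nondegenerate quadratic term, the attack can be made self-starting from almost every direction. The same holds for cubically nondegenerate systems, up to sign and a small exceptional set. Above the threshold, a bound on the $H_\infty$ norm alone therefore gives no limit on damage beyond reachability, whatever nonlinear damping is present.

These are existence results. They assume an exact model and no persistent noise, and they make no claim about the motion after the maneuver. It remains open how the order and waiting time must grow as $\gamma$ approaches the threshold, and how far the nondegeneracy conditions can be weakened.

\end{document}
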